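# A Short Proof of Todd's Shadow-Iterate Theorems for Infeasible-Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd showed that a step of an infeasible-interior-point method on a strictly infeasible linear program corresponds to a damped Newton step for an auxiliary problem whose feasible solutions certify infeasibility, and conversely. His hypotheses are that the iterate is feasible in the other problem of the primal-dual pair, and that its objective value there has the appropriate sign and improves along the search direction. We give a simpler proof under the same hypotheses: the two Newton systems are one homogeneous linear system, normalized in two ways. This single observation covers primal and dual infeasibility and both directions of the correspondence. It also covers conic programming, under Todd's conditions on the search direction.

## 1 Introduction

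Infeasible-interior-point (IIP) methods start from a point that need not satisfy the equality constraints of a linear program or its dual, and take damped Newton steps toward the central path. They were developed by Lustig, Marsten, and Shanno [4], and a global convergence analysis was given by Kojima, Megiddo, and Mizuno [3]. When one of the two problems is infeasible there is no central path, and yet the rescaled iterates often approach a certificate of infeasibility.

Todd [8] found an explanation. To each suitable "real" iterate he attached a "shadow" iterate, which belongs to a pair of auxiliary problems that search for such a certificate. His main results, Theorems 4.1–4.4 of [8], say that the real and shadow iterations correspond in both directions, provided the iterate is feasible in the other problem and two sign conditions hold. His Theorem 6.1 is a conic version.

The proof in [8] is elementary but computational. It expands the shadow of the next iterate, extracts trial directions, and substitutes them into each equation of the shadow Newton system. The converse, the dual case, and the converse of the dual case each get a new set of formulas, whose verification is left to the reader. We know of no other proof.

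Our aim is to replace these computations by one observation. Since $SXe=Sx=Xs$, the linearized centering equation $S\Delta x+X\Delta s=\sigma\mu e-SXe$ can be written in either of the forms

$$S(x+\Delta x)+X\Delta s=\sigma\mu e,\qquad S\Delta x+X(s+\Delta s)=\sigma\mu e .$$

Use one form for the real iteration and the other for the shadow iteration. The two Newton systems then become the *same* homogeneous system, and differ only in how a solution is normalized. So there are no trial directions to verify, and the converse needs no separate argument. The proof also never uses the fact that $A$ and $A^T$ are adjoint, so the primal and dual cases are one case.

The auxiliary problems, the shadow iterates, and the formulas relating the two iterations are all due to Todd. He also pointed out that the shadow map is projective, and isolated the conic counterpart of $Sx=Xs=SXe$ as a hypothesis. Homogenization is itself a familiar device. It underlies the Goldman–Tucker system [1], the self-dual embedding of Ye, Todd, and Mizuno [9], and the infeasible-start methods of Nesterov, Todd, and Ye [7] and of Nesterov [6]. Closest in spirit is the work of Mizuno and Todd [5], who compare the algorithms for two homogeneous formulations by means of a projective transformation. For a recent treatment of infeasibility detection in a different framework, see Karimi and Tunçel [2]. Our contribution is the proof, in which we homogenize the Newton systems while leaving the problems as they are.

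Section 2 recalls the method and the shadow problems, and puts the two cases in a common notation. Section 3 contains the proof and reads off Todd's four theorems. Section 4 treats conic programming, and Section 5 has some final remarks. No result of [8] is used in the proofs.

## 2 Linear Programming

We consider the pair

$$(P)\quad \min\ \{c^Tx:\ Ax=b,\ x\ge 0\},\qquad (D)\quad \max\ \{b^Ty:\ A^Ty+s=c,\ s\ge 0\},$$

where $A$ is an $m\times n$ matrix of full row rank.

### 2.1 The infeasible-interior-point method

The method starts at $(x_0,y_0,s_0)$ with $x_0,s_0>0$. At an iterate $(x,y,s)$ with $x,s>0$, let $X$ and $S$ be the diagonal matrices formed from $x$ and $s$, let $e$ be the vector of ones, and put $\mu:=s^Tx/n$. For a centering parameter $\sigma$, the search direction solves

$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=c-A^Ty-s,\qquad S\Delta x+X\Delta s=\sigma\mu e-SXe. \tag{2.1}$$

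The primal and dual variables then move along it with step sizes $\alpha_P>0$ and $\alpha_D>0$ that keep $x$ and $s$ positive. The same recipe applies to problems with free variables: each equality constraint contributes an equation with its residual on the right, and the last equation is unchanged. We allow centering parameters to be arbitrary real numbers.

### 2.2 The primal strictly infeasible case

A feasible solution of

$$(\bar D)\quad \max\ \{(Ax_0)^T\bar y:\ A^T\bar y+\bar s=0,\ b^T\bar y=1,\ \bar s\ge 0\}$$

certifies that $(P)$ is infeasible. If there is one with $\bar s>0$, then $(P)$ is called *strictly infeasible*. The dual of $(\bar D)$ is

$$(\bar P)\quad \min\ \{\bar\zeta:\ A\bar x+b\bar\zeta=Ax_0,\ \bar x\ge 0\}.$$

**Assumption 2.1** *The iterate satisfies $A^Ty+s=c$, $\beta:=b^Ty>0$, and $Ax=\phi Ax_0+(1-\phi)b$ with $\phi>0$.*

Its *shadow iterate* is $\bar x:=x/\phi$, $\bar\zeta:=1-1/\phi$, $(\bar y,\bar s):=(y,s)/\beta$. This point satisfies all constraints of $(\bar P)$ and $(\bar D)$ except possibly $A^T\bar y+\bar s=0$. With $\bar\mu:=\bar s^T\bar x/n$, its Newton system is therefore

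$$\begin{gathered}A\Delta\bar x+b\Delta\bar\zeta=0,\qquad A^T\Delta\bar y+\Delta\bar s=-A^T\bar y-\bar s,\qquad b^T\Delta\bar y=0,\\ \bar S\Delta\bar x+\bar X\Delta\bar s=\bar\sigma\bar\mu e-\bar S\bar Xe.\end{gathered}\tag{2.2}$$

### 2.3 The dual strictly infeasible case

Here the certificates are the feasible solutions of

$$(\tilde P)\quad \min\ \{(A^Ty_0+s_0)^T\tilde x:\ A\tilde x=0,\ -c^T\tilde x=1,\ \tilde x\ge 0\},$$

and $(D)$ is *strictly infeasible* if there is one with $\tilde x>0$. The dual of $(\tilde P)$ is

$$(\tilde D)\quad \max\ \{\tilde\kappa:\ A^T\tilde y+\tilde s-c\tilde\kappa=A^Ty_0+s_0,\ \tilde s\ge 0\}.$$

**Assumption 2.2** *The iterate satisfies $Ax=b$, $\gamma:=-c^Tx>0$, and $A^Ty+s=\psi(A^Ty_0+s_0)+(1-\psi)c$ with $\psi>0$.*

The shadow iterate is now $\tilde x:=x/\gamma$, $(\tilde y,\tilde s):=(y,s)/\psi$, $\tilde\kappa:=1/\psi-1$. With $\tilde\mu:=\tilde s^T\tilde x/n$, its Newton system is

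$$\begin{gathered}A^T\Delta\tilde y+\Delta\tilde s-c\Delta\tilde\kappa=0,\qquad A\Delta\tilde x=-A\tilde x,\qquad -c^T\Delta\tilde x=0,\\ \tilde S\Delta\tilde x+\tilde X\Delta\tilde s=\tilde\sigma\tilde\mu e-\tilde S\tilde Xe.\end{gathered}\tag{2.3}$$

### 2.4 A common notation

Write $p$ for the variables of the infeasible problem and $q$ for those of the other problem. Put $g:=\mu e$ and $h:=SXe$, and define linear maps $M,N,\ell,\mathcal P,\mathcal Q$ by the following table.

| | primal case | dual case |
|---|---|---|
| $p;\ q$ | $x;\ (y,s)$ | $(y,s);\ x$ |
| $Mp=a$ | $Ax=b$ | $A^Ty+s=c$ |
| $Nq=d$ | $A^Ty+s=c$ | $Ax=b$ |
| $\ell(q)$ | $b^Ty$ | $-c^Tx$ |
| $\mathcal P\Delta p;\ \mathcal Q\Delta q$ | $S\Delta x;\ X\Delta s$ | $X\Delta s;\ S\Delta x$ |
| $\phi,\ \beta,\ \bar\zeta$ | $\phi,\ \beta,\ \bar\zeta$ | $\psi,\ \gamma,\ -\tilde\kappa$ |
| $\alpha_p,\ \alpha_q$ | $\alpha_P,\ \alpha_D$ | $\alpha_D,\ \alpha_P$ |

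In the dual case, bars stand for tildes. Both assumptions now read

$$Mp-a=\phi\,(Mp_0-a),\qquad Nq=d,\qquad \phi>0,\qquad \beta=\ell(q)>0, \tag{2.4}$$

and the shadow iterate is given by

$$(\bar p,\,1-\bar\zeta)=(p,1)/\phi,\qquad \bar q=q/\beta. \tag{2.5}$$

We may equally well start from the shadow side. Any point with $M\bar p+a\bar\zeta=Mp_0$, $\bar\zeta<1$, $\ell(\bar q)=1$, and $N\bar q=d/\beta$ for some $\beta>0$ is the shadow of $(p,q):=(\phi\bar p,\beta\bar q)$. This pair satisfies (2.4) with $\phi:=1/(1-\bar\zeta)$.

The real Newton system (2.1) becomes

$$(R)\qquad M\Delta p=a-Mp,\qquad N\Delta q=0,\qquad \mathcal P\Delta p+\mathcal Q\Delta q=\sigma g-h.$$

After we clear denominators in the last equation by multiplying it by $\phi\beta$, the shadow system (2.2) or (2.3) becomes

$$(\bar R)\qquad M\Delta\bar p+a\Delta\bar\zeta=0,\quad N\Delta\bar q=-N\bar q,\quad \ell(\Delta\bar q)=0,\quad \phi\,\mathcal P\Delta\bar p+\beta\,\mathcal Q\Delta\bar q=\bar\sigma g-h.$$

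Finally, in both cases,

$$\mathcal Pp=\mathcal Qq=h. \tag{2.6}$$

## 3 The Real and Shadow Iterations

The two theorems of this section hold for arbitrary linear maps $M,N,\ell,\mathcal P,\mathcal Q$ satisfying (2.4)–(2.6). We count the centering parameter among the unknowns of each Newton system.

### 3.1 Search directions

**Theorem 3.1** *Suppose (2.4)–(2.6) hold. The relation*

$$(\phi\Delta\bar p,\ -\phi\Delta\bar\zeta,\ q+\beta\Delta\bar q,\ \bar\sigma)\;=\;\lambda\,(p+\Delta p,\ 1,\ \Delta q,\ \sigma),\qquad \lambda>0, \tag{3.1}$$

*is a one-to-one correspondence between the solutions of $(R)$ with $\Delta\beta:=\ell(\Delta q)>0$ and the solutions of $(\bar R)$ with $\Delta\bar\zeta<0$. The factor is $\lambda=\beta/\Delta\beta=-\phi\Delta\bar\zeta$.*

**Proof:** Consider the linear space

$$L:=\{(u,\tau,v,\rho):\ Mu=\tau a,\ \ Nv=0,\ \ \mathcal Pu+\mathcal Qv=\rho g\}.$$

Since $h=\mathcal Pp$, system $(R)$ says exactly that $(p+\Delta p,1,\Delta q,\sigma)$ lies in $L$. Since $h=\mathcal Qq$ and $q=\beta\bar q$, system $(\bar R)$ says exactly that the left side of (3.1) lies in $L$ and has $\ell(v)=\beta$. So the solutions of $(R)$ are identified with the points of $L$ where $\tau=1$, and those of $(\bar R)$ with the points where $\ell(v)=\beta$.

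The sign conditions select, on either side, the points where $\tau$ and $\ell(v)$ are both positive. The ray through such a point contains exactly one point of each kind, which gives the correspondence. Comparing $\ell(v)$ and $\tau$ on the two sides of (3.1) gives the two expressions for $\lambda$. □

### 3.2 Step sizes

It remains to match the new iterates

$$\begin{gathered}p_+:=p+\alpha_p\Delta p,\qquad q_+:=q+\alpha_q\Delta q,\\ (\bar p_+,\bar\zeta_+):=(\bar p,\bar\zeta)+\bar\alpha_p(\Delta\bar p,\Delta\bar\zeta),\qquad \bar q_+:=\bar q+\bar\alpha_q\Delta\bar q .\end{gathered}$$

**Theorem 3.2** *Let the directions correspond as in Theorem 3.1, and let $\alpha_p,\bar\alpha_q\in(0,1)$ and $\bar\alpha_p,\alpha_q>0$ satisfy*

$$\frac{\alpha_p}{1-\alpha_p}=\lambda\bar\alpha_p,\qquad \alpha_q=\lambda\,\frac{\bar\alpha_q}{1-\bar\alpha_q}. \tag{3.2}$$

*Then $(p_+,q_+)$ satisfies (2.4) with $\phi_+:=(1-\alpha_p)\phi$ and $\beta_+:=\beta/(1-\bar\alpha_q)$, and its shadow is $(\bar p_+,\bar\zeta_+,\bar q_+)$.*

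**Proof:** By (2.5), (3.1), and (3.2),

$$\begin{aligned}\phi_+(\bar p_+,\,1-\bar\zeta_+)&=(1-\alpha_p)(p,1)+\alpha_p(p+\Delta p,\,1)=(p_+,1),\\ \beta\,\bar q_+&=(1-\bar\alpha_q)\,q+\bar\alpha_q\lambda\Delta q=(1-\bar\alpha_q)\,q_+ .\end{aligned}$$

This is (2.5) for the new iterates. For (2.4), note that $(R)$ gives $Mp_+-a=(1-\alpha_p)(Mp-a)$ and $Nq_+=d$, while $(\bar R)$ gives $\ell(\bar q_+)=1$ and hence $\ell(q_+)=\beta_+$. □

By (3.2), either pair of step sizes determines the other. Since $\phi_+,\beta_+>0$, the real step preserves positivity if and only if the shadow step does.

The restrictions $\alpha_p<1$ and $\bar\alpha_q<1$ lose nothing. If a real step with $\alpha_p\ge1$ preserved positivity, then by convexity $p+\Delta p$ would be feasible in the infeasible problem. If a shadow step with $\bar\alpha_q\ge1$ preserves positivity, then $\bar q+\Delta\bar q$ is a certificate of infeasibility, and the method can stop.

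### 3.3 Todd's theorems

We obtain the statements of [8] by solving (3.1) and (3.2) for one side or the other and consulting the table. In each part below, the displayed step sizes are those for which the new shadow iterate is the shadow of the new real iterate. The given step sizes are assumed to lie in the ranges of Theorem 3.2.

**Corollary 3.1** (Theorems 4.1 and 4.2 of [8]) *Suppose Assumption 2.1 holds.*

*(a) Given a solution of (2.1) with $\Delta\beta:=b^T\Delta y>0$, a solution of (2.2) and matching step sizes are*

$$\begin{gathered}(\Delta\bar x,\Delta\bar\zeta)=\frac{\beta}{\phi\Delta\beta}(x+\Delta x,\,-1),\qquad (\Delta\bar y,\Delta\bar s)=\frac{(\Delta y,\Delta s)}{\Delta\beta}-(\bar y,\bar s),\qquad \bar\sigma=\frac{\beta\sigma}{\Delta\beta},\\ \bar\alpha_P=\frac{\alpha_P}{1-\alpha_P}\cdot\frac{\Delta\beta}{\beta},\qquad \bar\alpha_D=\frac{\alpha_D\Delta\beta}{\beta+\alpha_D\Delta\beta}.\end{gathered}$$

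*(b) Given a solution of (2.2) with $\Delta\bar\zeta<0$, a solution of (2.1) and matching step sizes are*

$$\begin{gathered}\Delta x=\frac{\Delta\bar x}{-\Delta\bar\zeta}-x,\qquad (\Delta y,\Delta s)=\frac{\beta}{-\phi\Delta\bar\zeta}(\bar y+\Delta\bar y,\ \bar s+\Delta\bar s),\qquad \sigma=\frac{\bar\sigma}{-\phi\Delta\bar\zeta},\\ \alpha_P=\frac{-\bar\alpha_P\Delta\bar\zeta}{1-\bar\zeta-\bar\alpha_P\Delta\bar\zeta},\qquad \alpha_D=\frac{-\bar\alpha_D\phi\Delta\bar\zeta}{1-\bar\alpha_D}.\end{gathered}$$

□

**Corollary 3.2** (Theorems 4.3 and 4.4 of [8]) *Suppose Assumption 2.2 holds.*

*(a) Given a solution of (2.1) with $\Delta\gamma:=-c^T\Delta x>0$, a solution of (2.3) and matching step sizes are*

$$\begin{gathered}\Delta\tilde x=\frac{\Delta x}{\Delta\gamma}-\tilde x,\qquad (\Delta\tilde y,\Delta\tilde s,\Delta\tilde\kappa)=\frac{\gamma}{\psi\Delta\gamma}(y+\Delta y,\ s+\Delta s,\ 1),\qquad \tilde\sigma=\frac{\gamma\sigma}{\Delta\gamma},\\ \tilde\alpha_P=\frac{\alpha_P\Delta\gamma}{\gamma+\alpha_P\Delta\gamma},\qquad \tilde\alpha_D=\frac{\alpha_D}{1-\alpha_D}\cdot\frac{\Delta\gamma}{\gamma}.\end{gathered}$$

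*(b) Given a solution of (2.3) with $\Delta\tilde\kappa>0$, a solution of (2.1) and matching step sizes are*

$$\begin{gathered}\Delta x=\frac{\gamma}{\psi\Delta\tilde\kappa}(\tilde x+\Delta\tilde x),\qquad (\Delta y,\Delta s)=\frac{(\Delta\tilde y,\Delta\tilde s)}{\Delta\tilde\kappa}-(y,s),\qquad \sigma=\frac{\tilde\sigma}{\psi\Delta\tilde\kappa},\\ \alpha_P=\frac{\tilde\alpha_P\psi\Delta\tilde\kappa}{1-\tilde\alpha_P},\qquad \alpha_D=\frac{\tilde\alpha_D\Delta\tilde\kappa}{1+\tilde\kappa+\tilde\alpha_D\Delta\tilde\kappa}.\end{gathered}$$

□

Theorem 3.1 also shows that, for corresponding directions, the sign conditions in parts (a) and (b) are equivalent. Strict infeasibility is not needed for the correspondence. Its role is to make both shadow problems strictly feasible, so that they have a central path to follow.

## 4 Extensions to Conic Programming

Now let $K$ be a closed, convex, pointed cone with nonempty interior in a finite-dimensional real vector space, and let $K^*$ be its dual cone. Throughout Section 2, replace $x\ge0$ and $s\ge0$ by $x\in K$ and $s\in K^*$, positivity by membership in the interior, $A^T$ by the adjoint of $A$, and inner products by duality pairings.

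As in [8, Section 6], the last Newton equation takes the form

$$\mathcal E\Delta x+\mathcal F\Delta s=\sigma g-h,$$

where the linear maps $\mathcal E,\mathcal F$ and the vectors $g,h$ depend on the iterate. The shadow system has an equation of the same form, with data $\bar{\mathcal E},\bar{\mathcal F},\bar g,\bar h$. Write the cone variables of the shadow iterate as $x/\xi$ and $s/\eta$. Thus $(\xi,\eta)$ is $(\phi,\beta)$ in the primal case and $(\gamma,\psi)$ in the dual case.

**Theorem 4.1** *Suppose that the conic form of Assumption 2.1 or 2.2 holds, that $\mathcal Ex=\mathcal Fs=h$, and that*

$$(\bar{\mathcal E},\bar{\mathcal F},\bar g,\bar h)=\theta\,(\xi\mathcal E,\ \eta\mathcal F,\ g,\ h)\quad\text{for some }\theta\ne0. \tag{4.1}$$

*Then Corollary 3.1 or 3.2, respectively, holds for the conic Newton systems.*

**Proof:** Use the table of Section 2.4 with $\mathcal E$ and $\mathcal F$ in place of $S$ and $X$. Then (2.4)–(2.6) hold and the real system is $(R)$. The shadow system, with its last equation divided by $\theta$, is $(\bar R)$. So Theorems 3.1 and 3.2 apply. □

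Theorem 6.1 of [8] is the forward direction in the primal case. Its alternatives (a), (b), and (c) are (4.1) with $\theta=1/(\beta\phi)$, $1/\phi$, and $1/\beta$. (In (c), the condition on $\bar g$ is printed twice; we read the second as $\bar h=h/\beta$.) Todd notes that these alternatives include the standard directions for semidefinite and second-order cone programming.

## 5 Concluding Remarks

A real Newton direction and its shadow are two points on one ray of the space $L$. The real method fixes the scale by asking that a full step remove its infeasibility, which is $\tau=1$. The shadow method fixes it by asking that the certificate stay normalized, which is $\ell(v)=\beta$.

This description also shows what happens when $q$ is not yet feasible. If $r:=d-Nq\neq0$, the real system has $N\Delta q=r$, and we replace $Nv=0$ by $Nv=\tau r$ in the definition of $L$. For $\Delta\beta>0$, the direction given by (3.1) with $\lambda=\beta/\Delta\beta$ then satisfies $(\bar R)$ with one change: the second equation becomes $N\Delta\bar q=-N\bar q+r/\Delta\beta$.

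Like the theorems they reprove, our results concern one iteration at a time. They do not address the convergence questions of [8, Section 5], in particular how to choose step sizes so that $q$ becomes feasible.
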